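\documentclass[12pt]{amsart}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage[hidelinks]{hyperref}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem*{introA}{Theorem \ref{th:2x3}}
\newtheorem*{introB}{Theorem \ref{th:2xn}}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{construction}[theorem]{Construction}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\DeclareMathOperator{\cone}{cone}
\newcommand{\wheel}[3]{%
\begin{tikzpicture}[scale=1.2]
\foreach \x in {#2} {\fill[gray!45,rotate=\x] (0,0) -- (1,0) arc (0:#1:1) -- cycle;}
\foreach \x in {0,#1,...,360} {\draw (0,0) -- (\x:1.15);}
\node at (0,-1.5) {$#3$};
\end{tikzpicture}}

\title[Correlated Equilibrium Polytopes of Generic $(2\times 3)$-Games]{A Short Classification of Correlated Equilibrium Polytopes of Generic $(2\times 3)$-Games}
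\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We give a short proof, without computer, of the theorem of Brandenburg, Hollering and Portakal that classifies the correlated equilibrium polytopes of generic $(2\times 3)$-games. We rewrite the equilibrium conditions as a single equation between vectors in sectors of the plane. The uniqueness of the combinatorial type of maximal dimension then follows by counting binary words of length $8$. The same method classifies the combinatorial types for generic $(2\times n)$-games for every $n$.
\end{abstract}

\maketitle

\section{Introduction}

In a Nash equilibrium \cite{Nas50}, the players of a game randomize independently. Aumann \cite{Aum74} allowed them instead to follow private recommendations drawn from a joint distribution. The distributions under which nobody gains by disobeying are the \emph{correlated equilibria}, and for a finite game $G$ they form a convex polytope $P_G$. For a generic $(2\times 2)$-game this polytope is a point or a bipyramid over a triangle \cite{CA03}. Brandenburg, Hollering and Portakal began the systematic study of its face lattice and settled the next case \cite[Theorem 5.9]{BHP22}. The purpose of this article is to give an elementary proof of their theorem, under the same genericity assumption (Definition \ref{def:generic}).

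\begin{introA}
For a generic $(2\times 3)$-game $G$, the polytope $P_G$ is one of the following:
\begin{itemize}
\item a point,
\item a polytope of the maximal dimension $5$, whose combinatorial type does not depend on $G$,
\item a polytope combinatorially equivalent to $P_{G'}$ for a $(2\times 2)$-game $G'$ with $\dim P_{G'}=3$.
\end{itemize}
\end{introA}

The proof in \cite{BHP22} is computational. It reduces the signs of the $1206$ nonzero maximal minors of the constraint matrix to the signs of $12$ polynomials, finds a game for each realizable sign vector with \texttt{Mathematica}, and computes its face lattice with \texttt{SageMath}. More recently, Draisma, Hoyer and Portakal \cite[Theorem 2.7]{DHP26} showed by a perturbation argument that, for a generic game of any format, a polytope $P_G$ of non-maximal dimension is affinely isomorphic to a polytope of maximal dimension of a subgame. This accounts for the first and third alternatives above, but not for the uniqueness in the second. We are not aware of an earlier proof of the uniqueness that avoids the computation.

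Our argument is pictured in Figure \ref{fig:patterns}. Suppose that each of the three strategies of the second player is a best response to some belief. The game then determines four lines through the origin of the plane and shades one sector out of each opposite pair. Up to scaling, a correlated equilibrium is a choice of one vector in each shaded sector such that the sum is zero. There are $2^4=16$ shadings. Eight of them are half-planes, and these leave room for only one equilibrium. The other eight are rotations of one another, and so they give a single combinatorial type.

\begin{figure}[t]
\centering
\wheel{45}{0,45,90,135}{11110000}\qquad\quad
\wheel{60}{0,120,240}{101010}\qquad\quad
\wheel{45}{0,45,135,270}{11010010}
\caption{Patterns that give a point, the bipyramid, and the $5$-dimensional polytope. All sectors are drawn with equal angles.}
\label{fig:patterns}
\end{figure}

The picture exists for any number of strategies of the second player. We record a shading as a \emph{pattern}, a cyclic binary word in which opposite letters differ, and call it \emph{nontrivial} if its ones are not consecutive. One further argument gives the following extension.

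\begin{introB}
The combinatorial types, other than a point, of the polytopes $P_G$ of generic $(2\times n)$-games are in bijection with the nontrivial patterns of length $2m+2$ for $2\le m\le n$, up to rotation and reflection. Length $2m+2$ corresponds to dimension $2m-1$.
\end{introB}

In particular, the lists of types found by random sampling for $n=4,5$ in \cite[Table 1]{BHP22} have the correct sizes.

Both of our tools are classical. The upper envelope and its best-response regions are a standard way to find Nash equilibria \cite{vS02}, and the regions also appear in \cite[Definition 3.1]{DHP26}. Reading a face lattice from a planar vector configuration is the method of Gale diagrams, due to Gale and Perles \cite[Sections 5.4 and 6.3]{Gru03}. Our contribution is the change of variables in Proposition \ref{prop:sectors}, which links the two, and the resulting count. We prove what we need from both tools.

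\subsection*{Overview}
Section \ref{sec:cone} fixes the notation and the meaning of genericity. In Section \ref{sec:pattern} we attach a pattern to a game and show that it determines the face lattice. Section \ref{sec:types} opens with the proof of Theorem \ref{th:2x3}. The rest of that section is not needed for this proof: it derives the $f$-vector of the $5$-dimensional polytope by hand and proves Theorem \ref{th:2xn}.

\section{The Correlated Equilibrium Cone}\label{sec:cone}

A $(2\times n)$-game $G$ consists of two payoff matrices $X^{(1)},X^{(2)}\in\R^{2\times n}$. Player $1$ chooses a row and player $2$ chooses a column. For $j\in[n]$ and $p\in\R^{2\times n}$ we write
\[
a_j=X^{(1)}_{1j}-X^{(1)}_{2j},\qquad b_j=\bigl(X^{(2)}_{1j},X^{(2)}_{2j}\bigr),\qquad p_j=(p_{1j},p_{2j}).
\]
The \emph{best-response cone} of column $j$ is
\[
K_j=\{q\in\R^2_{\ge0}\mid \langle b_j,q\rangle\ge\langle b_k,q\rangle\text{ for all }k\in[n]\}.
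\]

\begin{definition}[Correlated Equilibrium]
The \emph{correlated equilibrium cone} $C_G$ is the set of all $p\in\R^{2\times n}$ with
\begin{equation}\label{eq:cone}
\sum_{j=1}^n a_jp_{1j}\ge0,\qquad \sum_{j=1}^n a_jp_{2j}\le0,\qquad p_j\in K_j\ \text{ for all }j\in[n].
\end{equation}
The \emph{correlated equilibrium polytope} $P_G$ consists of the points of $C_G$ whose entries sum to $1$.
\end{definition}

The two inequalities in \eqref{eq:cone} are the incentive constraints of player $1$. The conditions $p_j\in K_j$ collect those of player $2$ and the nonnegativity of $p$. Since $C_G$ is the cone over $P_G$, the two have the same face lattice, and $\dim P_G=\dim C_G-1\le 2n-1$.

\begin{definition}[Generic Game]\label{def:generic}
The game $G$ is \emph{generic} if
\begin{enumerate}
\item[(G1)] $a_j\ne0$ for all $j$,
\item[(G2)] both coordinates of $b_j-b_k$ are nonzero for all $j\ne k$,
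\item[(G3)] no three of the points $b_1,\dots,b_n$ are collinear.
\end{enumerate}
\end{definition}

For $n=3$ this is exactly the hypothesis of \cite[Theorem 5.9]{BHP22}, which asks that the twelve polynomials of \cite[Example 5.6]{BHP22} do not vanish. Nine of them are the numbers in (G1) and (G2). On the payoffs of a game, each of the other three equals $\pm\det(b_1-b_2,\,b_1-b_3)$.

\section{The Pattern of a Game}\label{sec:pattern}

In this section, $G$ is a generic $(2\times n)$-game. All half-planes are closed and have the origin on their boundary.

\begin{construction}[Shaded Sectors]\label{con:sectors}
Consider the affine functions $f_j(t)=\langle b_j,(1-t,t)\rangle$ on $[0,1]$. Their maximum is convex and piecewise linear, with $m\le n$ pieces. Renumber the columns so that it equals $f_j$ on $[t_{j-1},t_j]$ for $j\in[m]$, where $0=t_0<\dots<t_m=1$.

No $f_k$ attains the maximum anywhere else. At $t_0$ and $t_m$ this follows from (G2), and at the other $t_j$ from (G3). At an interior point of the $j$-th piece it would force $f_k=f_j$, against (G2). Hence, with $v_j=(1-t_j,t_j)$,
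\[
K_j=\cone(v_{j-1},v_j)\ \text{ for }j\le m,\qquad K_j=\{0\}\ \text{ for }j>m.
\]
Thus $K_1,\dots,K_m$ subdivide the first quadrant. We define the \emph{shaded sectors}
\[
S_0=\R_{\le0}\times\R_{\ge0},\qquad S_j=a_jK_j=\pm K_j\ \text{ for }j\in[m].
\]
The lines $\R v_0,\dots,\R v_m$ consist of $2m+2$ \emph{rays}, which cut the plane into the $2m+2$ \emph{sectors} $\pm S_0,\dots,\pm S_m$. Exactly one sector of each opposite pair is shaded.
\end{construction}

In terms of these sectors, the constraints of the two players take the same form.

\begin{proposition}\label{prop:sectors}
The cone $C_G$ of a generic $(2\times n)$-game is linearly isomorphic to
\[
\{(y_0,\dots,y_m)\in S_0\times\dots\times S_m\mid y_0+\dots+y_m=0\}.
\]
\end{proposition}

\begin{proof}
On $C_G$ we have $p_j=0$ for $j>m$. For $j\in[m]$ substitute $y_j=a_jp_j$, which is invertible by (G1), and put $y_0=-(y_1+\dots+y_m)$. Then $p_j\in K_j$ becomes $y_j\in S_j$, and the two inequalities in \eqref{eq:cone} become $y_0\in S_0$.
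\end{proof}

\begin{definition}[Pattern]
A \emph{pattern} of length $2m+2$ is a word in the letters $0$ and $1$, indexed by $\Z/(2m+2)$, in which the letters at positions $i$ and $i+m+1$ differ for all $i$. It is \emph{trivial} if its ones are cyclically consecutive. The \emph{pattern of $G$} is obtained by going counterclockwise through the sectors, starting at $K_1$, and writing $1$ for a shaded sector and $0$ otherwise.
\end{definition}

\begin{proposition}\label{prop:faces}
Let $G$ be a generic $(2\times n)$-game with a pattern of length $2m+2$. The combinatorial type of $P_G$ depends only on the pattern up to rotation and reflection. If the pattern is trivial, then $P_G$ is a point. Otherwise $\dim P_G=2m-1$.
\end{proposition}

\begin{proof}
Choose two generators for each shaded sector, and list them as $w_1,\dots,w_{2m+2}$. A ray between two shaded sectors thus carries two generators. Writing each $y_j$ in terms of the generators of $S_j$ identifies the cone of Proposition \ref{prop:sectors} with
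\[
Z=\Bigl\{z\in\R^{2m+2}_{\ge0}\Bigm| \sum_h z_hw_h=0\Bigr\}.
\]
The faces of $Z$ arise by setting coordinates to zero. Its face lattice is therefore the family of \emph{supports} $\{h\mid z_h>0\}$ of points $z\in Z$, ordered by inclusion. A nonempty set $I$ is a support if and only if the origin lies in the relative interior of the convex hull of the vectors $w_h$, $h\in I$. According to whether this hull is a segment or a polygon, this means that
\begin{enumerate}
\item[(A)] these vectors occupy exactly two rays, which are opposite, or
\item[(B)] these vectors lie in no half-plane.
\end{enumerate}
Two rays are opposite if and only if they are $m+1$ steps apart. The vectors lie in a half-plane if and only if they lie on $m+2$ consecutive rays, as one sees by turning the half-plane until its boundary meets one of them. So (A) and (B) involve only the cyclic positions of the generators, and they are unchanged by rotating or reflecting these positions. This proves the first claim.

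If the pattern is trivial, the shaded sectors fill a half-plane. Then (B) never holds, and (A) holds only for the two generators on the boundary line. Hence $Z$ is a half-line and $P_G$ is a point.

If the pattern is nontrivial, the shaded sectors lie in no half-plane: their angles add up to $\pi$, so they would fill it. By (B), the cone $Z$ contains a point with all coordinates positive. As $Z$ is cut out of the orthant by two independent equations, it has dimension $2m$.
\end{proof}

\begin{example}[Traffic Lights]
In the game of \cite[Example 2.1]{BHP22}, order the columns as ``stop'', ``go''. Then $(a_1,a_2)=(1,-99)$, $b_1=(0,0)$ and $b_2=(-99,1)$. We find $m=2$, $t_1=\frac{99}{100}$ and the pattern $101010$. Each of the six rays carries one generator. The minimal nonempty supports are the three opposite pairs and the two triples of alternate rays. They give the five vertices of the bipyramid.
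\end{example}

\begin{example}[Realizing a Pattern]\label{ex:realize}
For $j\in[m]$ let $b_j=-(j^2,(m+1-j)^2)$. These points satisfy (G2), and also (G3) because they lie on a parabola. Up to a term independent of $j$, we have $f_j(t)=-(j-(m+1)t)^2$, so $f_1,\dots,f_m$ appear in this order as the pieces of the maximum. The signs $a_j=\pm1$ now prescribe the first $m$ letters freely, and the next letter is $1$. Thus every pattern of length $2m+2$ is, up to rotation, the pattern of a generic $(2\times m)$-game. For $n>m$, we obtain a generic $(2\times n)$-game with the same pattern by appending strictly dominated columns in general position.
\end{example}

\section{Combinatorial Types of Correlated Equilibrium Polytopes}\label{sec:types}

The classification for $(2\times3)$-games is now a matter of counting patterns.

\begin{theorem}[{\cite[Theorem 5.9]{BHP22}}]\label{th:2x3}
For a generic $(2\times 3)$-game $G$, the polytope $P_G$ is one of the following:
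\begin{itemize}
\item a point,
\item a polytope of the maximal dimension $5$, whose combinatorial type does not depend on $G$,
\item a polytope combinatorially equivalent to $P_{G'}$ for a $(2\times 2)$-game $G'$ with $\dim P_{G'}=3$.
\end{itemize}
\end{theorem}

\begin{proof}
Suppose that $P_G$ is not a point. By Proposition \ref{prop:faces}, the pattern of $G$ is nontrivial and $\dim P_G=2m-1$, where $1\le m\le3$. There are $2^{m+1}$ patterns of length $2m+2$, and $2m+2$ of them are trivial. In particular $m\ne1$.

If $m=2$, let $G'$ be the game obtained by deleting the third column. It is generic and has the same pattern as $G$. So $P_{G'}$ has dimension $3$ and is combinatorially equivalent to $P_G$.

If $m=3$, there are $16-8=8$ nontrivial patterns. The word $11010010$ is one of them, and its eight rotations are distinct because it contains the block $11$ only once. Hence the pattern of $G$ is a rotation of this word, and Proposition \ref{prop:faces} shows that the type of $P_G$ does not depend on $G$.
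\end{proof}

All three cases occur, by Example \ref{ex:realize}. We can also recover the $f$-vector that was computed in \cite{BHP22}.

\begin{example}[The $5$-dimensional Polytope]
For the pattern $11010010$, number the rays $0,\dots,7$, starting with the ray inside the block $11$. Ray $0$ carries two generators, ray $4$ carries none, and every other ray carries one, which we name after its ray. The supports of type (A) are $\{1,5\}$, $\{2,6\}$ and $\{3,7\}$, and they give three vertices.

A support of type (B) with complement $J$ gives a face of $P_G$ of dimension $5-|J|$. The condition on $J$ is that it does not contain all the generators on three consecutive rays. If $J$ contains at most one generator on ray $0$, this says that $J$ contains no two neighbors of the path $2,3,5,6$. If it contains both, this says that $J$ contains no two neighbors of the cycle $1,2,3,5,6,7$. Hence $\sum_J x^{|J|}$ equals
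\begin{multline*}
(1+2x)(1+x)^2(1+4x+3x^2)+x^2(1+6x+9x^2+2x^3)\\
=1+8x+25x^2+40x^3+32x^4+8x^5.
\end{multline*}
Adding the three vertices above and the empty face gives the $f$-vector $(1,11,32,40,25,8,1)$.
\end{example}

For larger $n$, it remains to see that the face lattice determines the pattern. This is an instance of the uniqueness of standard planar Gale diagrams \cite[Section 6.3]{Gru03}, and we give a direct argument.

\begin{theorem}\label{th:2xn}
The combinatorial types, other than a point, of the polytopes $P_G$ of generic $(2\times n)$-games are in bijection with the nontrivial patterns of length $2m+2$ for $2\le m\le n$, up to rotation and reflection. Length $2m+2$ corresponds to dimension $2m-1$.
\end{theorem}

\begin{proof}
By Proposition \ref{prop:faces} and Example \ref{ex:realize}, it suffices to recover a nontrivial pattern, up to rotation and reflection, from the face lattice. We keep the notation of the proof of Proposition \ref{prop:faces} and take generators of unit length.

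Call a generator a \emph{switch} if its ray separates a shaded sector from an unshaded one. The switches form $c$ opposite pairs. The letter changes $c$ times during a half-turn, so $c$ is odd, and $c\ge3$ because the pattern is nontrivial. Any other generator lies between two shaded sectors, so its opposite ray carries no generator. Thus the supports of size two are exactly the opposite pairs of switches.

After deleting any one generator, at least two of these pairs remain, so (B) holds. The facets of $Z$ therefore correspond bijectively to the generators, and the support belonging to a face is the set of facets that do not contain it. Consequently, the face lattice determines the family of supports up to relabeling. In particular, it determines the switches and their pairing.

Let $u,u'$ be switches with $u'\ne\pm u$. A third generator $w$ completes them to a support if and only if $-w$ lies in the interior of $\cone(u,u')$. So $u$ and $u'$ are consecutive among the switches if and only if no switch completes them. This recovers the cyclic order of the switches up to reflection.

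Now let $u,u'$ be consecutive switches with $r$ sectors between them. One of the two cones $\pm\cone(u,u')$ is shaded and has $2(r-1)$ generators in its interior, while the other has none. Hence exactly $2(r-1)$ generators complete $\{u,u'\}$ or $\{-u,-u'\}$, and this recovers $r$. We now know the lengths of the maximal blocks of equal letters, in their cyclic order. They determine the pattern up to rotation, reflection and the exchange of $0$ and $1$, and this exchange is the rotation by a half-turn.
\end{proof}

The block lengths repeat after a half-turn. So for $2\le m\le n$, the types of dimension $2m-1$ correspond to the ways of writing $m+1$ as a cyclically ordered sum of an odd number $c\ge3$ of positive integers, up to reflection. Table \ref{tab:types} lists the first cases. The counts up to dimension $9$ agree with those in \cite[Table 1]{BHP22}.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|l|c|}
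\hline
$m$ & Dimension & Block lengths in a half-turn & Types\\
\hline\hline
$2$ & $3$ & $111$ & $1$\\
$3$ & $5$ & $211$ & $1$\\
$4$ & $7$ & $311,\ 221,\ 11111$ & $3$\\
$5$ & $9$ & $411,\ 321,\ 222,\ 21111$ & $4$\\
$6$ & $11$ & $511,\ 421,\ 331,\ 322,\ 31111,\ 22111,\ 21211,\ 1111111$ & $8$\\
\hline
\end{tabular}
\medskip
\caption{The combinatorial types of dimension $2m-1$ for generic $(2\times n)$-games with $n\ge m$.}
\label{tab:types}
\end{table}

Finally, let $G$ be a generic $(2\times n)$-game whose polytope is neither a point nor of maximal dimension. Then $m<n$, and the first $m$ columns form a game $G'$ with the same pattern. Thus $P_{G'}$ has maximal dimension and is combinatorially equivalent to $P_G$. This reduction was predicted in \cite[Conjecture 5.1]{BHP22} and first proved, for any number of players, in \cite{DHP26}. Our argument is limited to two players, one of whom has two strategies.

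\end{document}
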